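\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the Montanari--Shah theorem\\
on approximating the log-partition function of random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanari and Shah gave a deterministic polynomial time algorithm that, with
high probability, approximates the log-partition function of a random $k$-SAT
formula on $N$ variables to any fixed relative error. Their theorem covers
every fixed $k\ge2$, inverse temperatures up to a small power of $N$, and
clause densities below an explicit bound $\alpha_*(k)\sim 2k^{-1}\log k$.
We give a short, self-contained proof, which yields the same guarantee on the
larger range of densities $\alpha<2^{k-1}/(k(k-1))$.

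The algorithm adds the clauses one at a time and estimates the effect of each
on a small tree around it. The analysis replaces uniqueness of the Gibbs
measure by one induction, in which the error is averaged over the signs of the
literals.
\end{abstract}

\section{Introduction}

\noindent{\bf Setup and Problem Statement.}
Let $F$ be a list of clauses over Boolean variables $x_1,\dots,x_N$, and let
$E_F(x)$ count the clauses violated by $x\in\{0,1\}^N$. At inverse temperature
$\beta\in[0,\infty)$, the \emph{partition function} and the \emph{Boltzmann
distribution} of $F$ are
\[
Z(\beta,F)=\sum_{x\in\{0,1\}^N}e^{-\beta E_F(x)},\qquad
\mu_F(x)=\frac{e^{-\beta E_F(x)}}{Z(\beta,F)}.
\]
For large $\beta$, the partition function is a weighted count of the
assignments that violate few clauses. A \emph{random $k$-SAT formula} of
density $\alpha>0$ has $M=\lfloor\alpha N\rfloor$ independent clauses, each
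uniform among the $2^k\binom Nk$ clauses on $k$ distinct variables. The problem
is to approximate $\log Z(\beta,F)$ in polynomial time with high probability
(whp), that is, with probability tending to one as $N\to\infty$ with $k$ and
$\alpha$ fixed.

\medskip
\noindent{\bf Related Previous Work.}
Talagrand \cite{T01} determined the limit of $N^{-1}\log Z$ at high
temperature; see also Panchenko \cite{P14}. Montanari and Shah \cite{MS07}
solved the algorithmic problem for $\beta$ up to a power of $N$, provided that
$\alpha<\alpha_*(k)$. They use pure literals to prove decay of correlations on
a Poisson tree under worst-case boundary conditions. They transfer this to
belief propagation on the random formula, integrate the estimated energy over
the temperature, and invoke known satisfiability bounds to obtain a relative
error. They also show that worst-case decay fails above density
$(2+o_k(1))k^{-1}\log k$.

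Sharper analyses of worst-case boundary conditions determine the exponential
growth rate of the number of satisfying assignments, which is the case
$\beta=\infty$. This was done by Achlioptas et al.\ \cite{A21} for $k=2$ and
$\alpha<1$, and by Chatterjee et al.\ \cite{C25} for $k\ge3$ in the uniqueness
regime. The latter paper also improves on $\alpha_*(k)$ as a lower bound for
the uniqueness threshold.

For sufficiently large $k$, much longer arguments approximate the number of
satisfying assignments itself. Galanis et al.\ \cite{GGGY21} reached densities
exponential in $k$, and Chen et al.\ \cite{CLWYY25} reached
$2^k/\mathrm{poly}(k)$. Recently He, Li and Yang \cite{HLY26} reached the
condensation threshold. For large $k$, these results go beyond ours in
accuracy, and the last also in density.

\medskip
\noindent{\bf Overview of Results.}
We prove the main theorem of \cite{MS07} (Theorem 1 there) for all $k\ge2$ and
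$\alpha<2^{k-1}/(k(k-1))$. The starting point is that worst-case boundary
conditions are more than the problem requires. The part of the formula outside
a tree neighborhood is independent of the signs inside, so we may fix it
\emph{before} those signs are drawn. We show that the expected influence of any
such exterior shrinks by a factor $2^{-(k-1)}$ at each clause on the way to
the root (Lemma \ref{lem:key}). After that, it is enough to compute the
expected numbers of paths and of short cycles. The proof needs no Poisson tree,
pure literals, loopy belief propagation, interpolation in $\beta$, or bound on
the satisfiability threshold.

Several ingredients are borrowed. Lemma \ref{lem:var} is Weitz's splitting of
a variable \cite{W06}. Combined with the chain rule inside a clause, it gives
the recursion used for monotone formulae in \cite{LL15,B19}. Computing
$\log Z$ from tree neighborhoods appears in \cite{BG06}, and counting by adding
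one clause at a time is used in \cite{CLWYY25,HLY26}. Contraction in
expectation over the disorder appears in \cite{GGW14}. The symmetry of the
signs is used in the tree contractions of \cite{A21,C25}, and \cite{HLY26}
uses cancellation over signs in a recursion for joint moments. What we add is
the order of comparison in Lemma \ref{lem:clause}. It lets every literal of a
clause contribute a factor $1/2$, even though the exterior makes the variables
of the clause dependent.

\medskip
\noindent{\bf Organization.}
Section \ref{sec:results} states the results and fixes notation. Section
\ref{sec:alg} gives the algorithm and three lemmas. Section \ref{sec:proofs}
deduces the theorems, and Section \ref{sec:disc} comments on their scope.

\section{Preliminaries and Main Results}\label{sec:results}

Put
\[
\alpha_0(k)=\frac{2^{k-1}}{k(k-1)}.
\]
In Section \ref{ssec:alg} we define a number $\Phi(\beta,F)$, which a
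deterministic algorithm computes from $\beta$ and $F$ in $O(N^2)$ arithmetic
operations. The algorithm takes no accuracy parameter.

\begin{thm}\label{thm:main}
Let $k\ge2$ and $\alpha<\alpha_0(k)$, and let $F$ be a random $k$-SAT formula
of density $\alpha$. There is $\delta'=\delta'(k,\alpha)>0$ such that, for
every fixed $\varepsilon>0$ and every $\beta=\beta(N)\in[0,N^{\delta'}]$, whp
\[
(1-\varepsilon)\,\Phi(\beta,F)\le\log Z(\beta,F)\le
(1+\varepsilon)\,\Phi(\beta,F).
\]
\end{thm}

Theorem 1 of \cite{MS07} asserts that a polynomial time algorithm with this
guarantee exists when $\alpha<\alpha_*(k)$. Here $\alpha_*(k)$ is the first
positive solution of $\kappa(\alpha)=1$, where
\[
\kappa(\alpha)=k(k-1)\alpha\Bigl(1-\tfrac14e^{-k\alpha/2}\Bigr)
\Bigl(1-\tfrac12e^{-k\alpha/2}\Bigr)^{k-2}.
\]
Both brackets exceed $1/2$, so $\kappa(\alpha_0(k))>1$. Since $\kappa(0)=0$,
we have $\alpha_*(k)<\alpha_0(k)$ for every $k\ge2$. Thus Theorem
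\ref{thm:main} contains the theorem of \cite{MS07}. For $k=2,3,4,6$, the
bounds $\alpha_*\approx0.58,\,0.29,\,0.22,\,0.17$ become
$\alpha_0=1,\,2/3,\,2/3,\,16/15$.

We derive Theorem \ref{thm:main} from an additive estimate that holds at every
finite $\beta$.

\begin{thm}\label{thm:add}
Let $k\ge2$ and $\alpha<\alpha_0(k)$, and let $F$ be a random $k$-SAT formula
of density $\alpha$. There are $C,\delta,N_0>0$, depending only on $k$ and
$\alpha$, such that for all $N\ge N_0$ and all $\beta\in[0,\infty)$,
\begin{equation}\label{eq:add}
\E\,\bigl|\log Z(\beta,F)-\Phi(\beta,F)\bigr|\le C\beta N^{1-\delta}.
\end{equation}
\end{thm}

In the proofs, a \emph{formula} is a list of clauses of arbitrary widths, each
on distinct variables. An empty clause is always violated. We write $H+H'$ for
concatenation, and $d_H(i)$ for the number of clauses of $H$ that contain
variable $i$. The \emph{sign} $s_{ai}\in\{0,1\}$ is the value of $x_i$ that
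falsifies its literal in clause $a$. The \emph{factor graph} of $H$ has as
nodes the clauses of $H$ and the variables occurring in them, and joins each
clause to its variables. It does not record the signs.

To \emph{substitute} $x_i=c$ in a clause $a$ containing $i$ is to erase the
literal if $c=s_{ai}$, and to delete the clause otherwise. Substituting in all
clauses of $H$ that contain $i$ gives the other variables the law
$\mu_H(\,\cdot\mid x_i=c)$.

We usually suppress $\beta$, and we set $\theta=1-e^{-\beta}$. Partition
functions are always sums over $\{0,1\}^N$. The effect of adding a clause $a$
to a formula $H$ is
\begin{equation}\label{eq:L}
L(a\mid H)=\log\frac{Z(H+a)}{Z(H)}
=\log\bigl(1-\theta\,\mu_H(a\text{ is violated})\bigr)\in[-\beta,0].
\end{equation}
If $H'$ shares no variable with $H+a$, then $L(a\mid H+H')=L(a\mid H)$.
Finally, $h(q)=\log(q(1)/q(0))$ denotes the log-odds of a positive
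distribution $q$ on $\{0,1\}$, and $h_i(H)$ denotes the log-odds of $x_i$
under $\mu_H$.

\section{Algorithm and Key Lemmas}\label{sec:alg}

\subsection{Algorithm}\label{ssec:alg}

Let $r=\lfloor(\log_2N)/(4k)\rfloor$.
\begin{enumerate}
\item Remove from $F$ every clause that lies on a cycle of the factor graph
with at most $2r+1$ clauses. Call the remaining formula $G$.
\item For each $a\in G$, let $G_a$ be the list of clauses of $G$ that precede
$a$. Let $T_a$ consist of the clauses of $G_a$ within distance $2r$ of $a$ in
the factor graph of $G_a+a$.
\item Output
\begin{equation}\label{eq:Phi}
\Phi(\beta,F)=N\log2+\sum_{a\in G}L(a\mid T_a).
\end{equation}
\end{enumerate}

The factor graph of $T_a+a$ is a tree. Indeed, it is bipartite and all its
nodes are within distance $2r+1$ of $a$. An edge outside a breadth-first search
tree would therefore close a cycle of length at most $4r+2$, and step 1 left no
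such cycle.

Root this tree at $a$, and let $q_j$ be the law of $x_j$ under the clauses below
$j$. Disjoint branches are independent, so
\[
q_j(c)\propto\prod_{b\text{ child of }j}
\Bigl(1-\theta\,\mathbf 1_{\{c=s_{bj}\}}\prod_{l\text{ child of }b}q_l(s_{bl})\Bigr),
\qquad
L(a\mid T_a)=\log\Bigl(1-\theta\prod_{j\in a}q_j(s_{aj})\Bigr).
\]
This is belief propagation on a tree, and takes one pass from the leaves. With
breadth-first search for steps 1 and 2, each clause costs $O(N)$ operations,
for a total of $O(N^2)$.\footnote{Precision is not an obstacle. The
unnormalized recursion gives $Z(T_a)$ and $Z(T_a+a)$ exactly, as polynomials in
$e^{-\beta}$ with nonnegative integer coefficients at most $2^N$. Hence
polynomially many bit operations give $\Phi$ to additive error $1$, which
suffices for Theorem \ref{thm:main}.}

\subsection{Key Lemmas}

The first lemma passes from a variable to its clauses.

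\begin{lemma}\label{lem:var}
Let $b_1,\dots,b_d$ be the clauses of $H$ that contain $i$. For $b=b_t$, let
$b'$ be $b$ with its literal on $i$ erased. Obtain $H^b$ from $H$ by deleting
$b$, substituting $x_i=1$ in $b_1,\dots,b_{t-1}$, and substituting $x_i=0$ in
$b_{t+1},\dots,b_d$. Then
\[
h_i(H)=\sum_{b\ni i}(2s_{bi}-1)\,L(b'\mid H^b).
\]
\end{lemma}

\begin{proof}
Let $H_t$ be $H$ with $x_i=1$ substituted in $b_1,\dots,b_t$ and $x_i=0$ in
$b_{t+1},\dots,b_d$. Then
$h_i(H)=\log(Z(H_d)/Z(H_0))=\sum_t\log(Z(H_t)/Z(H_{t-1}))$.
For $b=b_t$, the pair $(H_{t-1},H_t)$ is $(H^b,H^b+b')$ if $s_{bi}=1$, and
$(H^b+b',H^b)$ if $s_{bi}=0$.
\end{proof}

The second lemma passes from a clause to its variables, with a sum over all
signs of the clause. Write $s_{<j}=(s_1,\dots,s_{j-1})$.

\begin{lemma}\label{lem:clause}
Let $p$ be a positive distribution on $\{0,1\}^w$, and let
$p_j(\,\cdot\mid s_{<j})$ be the law of its $j$-th coordinate given the earlier
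ones. Let $q_1,\dots,q_w$ be positive distributions on $\{0,1\}$, with product
$q$. Then
\begin{equation}\label{eq:clause}
\sum_{s\in\{0,1\}^w}\left|\log\frac{1-\theta p(s)}{1-\theta q(s)}\right|
\le\sum_{j=1}^w\sum_{s_{<j}}\Bigl(\prod_{l<j}q_l(s_l)\Bigr)\,
\bigl|h\bigl(p_j(\,\cdot\mid s_{<j})\bigr)-h(q_j)\bigr|.
\end{equation}
\end{lemma}

\begin{proof}
Abbreviate $P_j=p_j(s_j\mid s_{<j})$ and $Q_j=q_j(s_j)$. Turn
$p(s)=P_1\cdots P_w$ into $q(s)=Q_1\cdots Q_w$ by replacing the factors from
left to right. Step $j$ changes $cP_j$ into $cQ_j$, where
$c=Q_1\cdots Q_{j-1}P_{j+1}\cdots P_w\le1$. Integrating
$\theta c/(1-\theta ct)\le c/(1-t)$ between $P_j$ and $Q_j$, and adding over
the steps, gives
\[
\left|\log\frac{1-\theta p(s)}{1-\theta q(s)}\right|
\le\sum_{j=1}^wQ_1\cdots Q_{j-1}\,
\left|\log\frac{1-P_j}{1-Q_j}\right|\,P_{j+1}\cdots P_w.
\]
In the $j$-th term, only $P_{j+1}\cdots P_w$ depends on $s_{j+1},\dots,s_w$,
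and its sum over these coordinates is $1$. Next sum over $s_j$. With
$y=p_j(1\mid s_{<j})$ and $z=q_j(1)$, the middle factor gives
\[
\left|\log\frac yz\right|+\left|\log\frac{1-y}{1-z}\right|
=\left|\log\frac y{1-y}-\log\frac z{1-z}\right|,
\]
because the two logarithms on the left have opposite signs.
\end{proof}

The order of replacement matters: the weights left in \eqref{eq:clause} come
from $q$ alone. In the next proof, this makes them independent of the signs
below variable $j$.

For a variable $u$ in a tree rooted at a clause $a$, let $|u|$ be the number of
clauses other than $a$ on the path from $a$ to $u$.

\begin{lemma}\label{lem:key}
Let $a$ be a clause of width $w\ge1$ and $T$ a list of clauses of width
$k\ge2$. Suppose that the factor graph of $T+a$ is a fixed tree, and that the
signs of $T+a$ are independent and uniform. Then, for every fixed formula $R$,
\[
\E\,\bigl|L(a\mid T+R)-L(a\mid T)\bigr|
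\le\beta\,2^{-w}\sum_u2^{-(k-1)|u|}\,d_R(u),
\]
where $u$ runs over the variables of $T+a$.
\end{lemma}

\begin{proof}
We use induction on the number of clauses in $T$. When $T$ is empty, the
argument below makes no use of the induction hypothesis. Label the variables
of $a$ as $1,\dots,w$. Let $T_j$ be the list of clauses below $j$, let $V_j$
consist of $j$ and the variables below it, and put
$W_j=\sum_{u\in V_j}2^{-(k-1)|u|}d_R(u)$.

\smallskip
\emph{Step 1: one variable.} We claim that every fixed formula $R'$ with
$d_{R'}\le d_R$ on $V_j$ satisfies
\begin{equation}\label{eq:var}
\E\,\bigl|h_j(T_j+R')-h_j(T_j)\bigr|\le\beta W_j.
\end{equation}
Expand both log-odds by Lemma \ref{lem:var}. By \eqref{eq:L}, the clauses of
$R'$ that contain $j$ contribute at most $\beta d_R(j)$ in absolute value. This
is the term $u=j$ of $\beta W_j$.

Now let $b\in T_j$ contain $j$, and let $S$ be the list of clauses below $b$.
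Up to a common sign, the terms of $b$ in the two expansions are
$L(b'\mid S+R'')$ and $L(b'\mid S)$. Here $R''$ is what the substitutions leave
of $R'$ and of the other branches at $j$. Those branches share no variable with
$S+b'$. This is why they drop out of the second term, and it also gives
$d_{R''}\le d_R$ on the variables of $S+b'$. Condition on the signs outside
$S+b'$, which fixes $R''$. Since $b'$ has width $k-1$, the induction hypothesis
bounds the expected absolute difference of the two terms by
\[
\beta\,2^{-(k-1)}\sum_{u\text{ below }b}2^{-(k-1)(|u|-1)}d_R(u)
=\beta\sum_{u\text{ below }b}2^{-(k-1)|u|}d_R(u).
\]
Summing over $b$ proves \eqref{eq:var}.

\smallskip
\emph{Step 2: the root clause.} Let $p$ and $q$ be the laws of
$(x_1,\dots,x_w)$ under $\mu_{T+R}$ and $\mu_T$. Then $q$ is the product of the
laws $q_j$ of $x_j$ under $\mu_{T_j}$. Neither $p$ nor $q$ depends on the signs
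of $a$. By \eqref{eq:L}, the average of $|L(a\mid T+R)-L(a\mid T)|$ over those
signs is therefore $2^{-w}$ times the left side of \eqref{eq:clause}.

On the right side of \eqref{eq:clause}, fix $j$ and condition on the signs of
all $T_l$ with $l\ne j$. This fixes the weights $\prod_{l<j}q_l(s_l)$, which
sum to $1$. For each $s_{<j}$, it also fixes the formula $R'$ obtained from
$R+\sum_{l\ne j}T_l$ by substituting $x_l=s_l$ for all $l<j$. We have
$d_{R'}\le d_R$ on $V_j$, and
\[
h\bigl(p_j(\,\cdot\mid s_{<j})\bigr)-h(q_j)=h_j(T_j+R')-h_j(T_j).
\]
The signs of $T_j$ are still independent and uniform. So by \eqref{eq:var}, the
$j$-th term of \eqref{eq:clause} has expectation at most $\beta W_j$. The total
is at most $\beta2^{-w}\sum_jW_j$, as required.
\end{proof}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:add}}

Let $X$ be the number of clauses removed in step 1 of the algorithm. By
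\eqref{eq:L},
\begin{equation}\label{eq:tel}
|\log Z(F)-\log Z(G)|\le\beta X,\qquad
\log Z(G)=N\log2+\sum_{a\in G}L(a\mid G_a).
\end{equation}
Condition on the factor graph of $F$. This determines which clauses belong to
$G$, $G_a$ and $T_a$, and leaves all signs independent and uniform. For each
$a\in G$, condition further on the signs outside $T_a+a$, and apply Lemma
\ref{lem:key} with $T=T_a$ and $R=G_a\setminus T_a$.

If a variable $u$ of $T_a+a$ lies in a clause $b\in R$, then $|u|=r$, by the
definition of $T_a$. Each such pair $(u,b)$ gives a different path from $a$ to
$b$ with $r+2$ clauses and $r+1$ variables. Let $Y$ be the number of all
directed paths of this shape in the factor graph of $F$. Comparing
\eqref{eq:Phi} with \eqref{eq:tel}, we obtain
\begin{equation}\label{eq:XY}
\E\,|\log Z(F)-\Phi|\le\beta\bigl(\E X+2^{-(k-1)r}\,\E Y\bigr).
\end{equation}

A random clause contains a given variable with probability $k/N$, and a given
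pair with probability $\pi=k(k-1)/(N(N-1))$. Put $D=MN\pi$. Since
$D\to k(k-1)\alpha<2^{k-1}$, there is $\rho\in(0,1)$ such that
$D\le\rho\,2^{k-1}$ for all large $N$. Every removed clause is the starting
point of a cycle with $\ell$ clauses and $\ell$ variables, for some
$2\le\ell\le2r+1$. Choosing the clauses and variables of a cycle or path in
order, we get
\begin{align*}
\E X&\le\sum_{\ell=2}^{2r+1}M^\ell N^\ell\pi^\ell
=\sum_{\ell=2}^{2r+1}D^\ell\le2^{k(2r+1)}\le2^k\sqrt N,\\
\E Y&\le M^{r+2}N^{r+1}(k/N)^2\pi^r\le k^2\alpha^2N D^r.
\end{align*}
The right side of \eqref{eq:XY} is thus at most
$\beta(2^k\sqrt N+k^2\alpha^2N\rho^r)$. This proves \eqref{eq:add} with
$\delta=\min\{1/2,\ \log_2(1/\rho)/(4k)\}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

It remains to show that $\log Z$ is of order $N$. Let $m=\min_xE_F(x)$, and
let $I$ be the number of variables that occur in no clause. Changing these
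variables in an optimal assignment gives
\begin{equation}\label{eq:lower}
\log Z(\beta,F)\ge I\log2-\beta m.
\end{equation}
We have $\E I=N(1-k/N)^M\sim e^{-k\alpha}N$, and replacing one clause changes
$I$ by at most $k$. By the Azuma--Hoeffding inequality, $I\ge e^{-k\alpha}N/2$
whp.

To bound $m$, we use Theorem \ref{thm:add} itself. Each tree formula $T_a+a$ is
satisfiable, since every clause can be satisfied by one of its child variables.
Hence $1\le Z(T_a+a)\le Z(T_a)\le2^N$, and $\Phi(\beta,F)$ stays bounded as
$\beta\to\infty$. On the other hand, $\beta^{-1}\log Z(\beta,F)\to-m$. Fix
$N\ge N_0$, so that there are finitely many formulae, divide \eqref{eq:add} by
$\beta$, and let $\beta\to\infty$. This gives
\[
\E\,m\le CN^{1-\delta}.
\]

Now take $\delta'=\delta/2$ and $\beta\le N^{\delta'}$. By Markov's inequality,
whp both $\beta m$ and $|\log Z-\Phi|$ are at most $N^{1-\delta/4}$. For large
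$N$, \eqref{eq:lower} then gives $\Phi\ge e^{-k\alpha}N/4$, and therefore
$|\log Z-\Phi|\le\varepsilon\Phi$ whp. \qed

\section{Discussion and Future Work}\label{sec:disc}

For large $k$, the bound $\alpha_0(k)$ lies far above the uniqueness threshold
found in \cite{MS07}. The two facts are consistent. Uniqueness allows the
boundary condition to be chosen after the signs are seen, whereas Lemma
\ref{lem:key} fixes the exterior first. The companion results of \cite{MS07}
concern that threshold, the limit of $N^{-1}\log Z$, and the unweighted number
of almost satisfying assignments. They are neither used nor reproved here.

The error in Theorem \ref{thm:add} is proportional to $\beta$. Like the theorem
of \cite{MS07}, our result therefore does not count exactly satisfying
assignments. It would be interesting to find an equally short argument for
$\beta=\infty$ that covers every $k\ge3$ and $\alpha<\alpha_0(k)$.

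\begin{thebibliography}{99}

\bibitem{MS07} A.~Montanari and D.~Shah,
``Counting good truth assignments of random $k$-SAT formulae'',
Proceedings of SODA, 2007. arXiv:cs/0607073.

\bibitem{T01} M.~Talagrand,
``The high temperature case for the random $K$-sat problem'',
Probability Theory and Related Fields 119 (2001), 187--212.

\bibitem{P14} D.~Panchenko,
``On the replica symmetric solution of the $K$-sat model'', arXiv:1304.6052.

\bibitem{A21} D.~Achlioptas, A.~Coja-Oghlan, M.~Hahn-Klimroth, J.~Lee,
N.~M\"uller, M.~Penschuck and G.~Zhou,
``The number of satisfying assignments of random 2-SAT formulas'',
Random Structures and Algorithms 58 (2021).

\bibitem{C25} A.~Chatterjee, A.~Coja-Oghlan, C.~Greenhill, V.~Pfenninger,
M.~Rolvien, P.~Zakharov and K.~Zampetakis,
``The random $k$-SAT Gibbs uniqueness threshold revisited'', arXiv:2506.01359.

\bibitem{GGGY21} A.~Galanis, L.~A.~Goldberg, H.~Guo and K.~Yang,
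``Counting solutions to random CNF formulas'',
SIAM Journal on Computing 50 (2021).

\bibitem{CLWYY25} Z.~Chen, A.~Lonkar, C.~Wang, K.~Yang and Y.~Yin,
``Counting random $k$-SAT near the satisfiability threshold'',
Proceedings of STOC, 2025.

\bibitem{HLY26} K.~He, Z.~Li and K.~Yang,
``Condensation and counting in random $k$-SAT'', arXiv:2612.43793.

\bibitem{W06} D.~Weitz,
``Counting independent sets up to the tree threshold'',
Proceedings of STOC, 2006.

\bibitem{LL15} J.~Liu and P.~Lu,
``FPTAS for counting monotone CNF'', Proceedings of SODA, 2015.

\bibitem{B19} I.~Bez\'akov\'a, A.~Galanis, L.~A.~Goldberg, H.~Guo and
D.~\v{S}tefankovi\v{c},
``Approximation via correlation decay when strong spatial mixing fails'',
arXiv:1510.09193.

\bibitem{BG06} A.~Bandyopadhyay and D.~Gamarnik,
``Counting without sampling: new algorithms for enumeration problems using
statistical physics'', Proceedings of SODA, 2006.

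\bibitem{GGW14} D.~Gamarnik, D.~Goldberg and T.~Weber,
``Correlation decay in random decision networks'', arXiv:0912.0338.

\end{thebibliography}
\end{document}
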